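# Distances between the solutions of random $k$-XORSAT for large $k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random $k$-XORSAT formula is a system of $\alpha N$ linear equations modulo 2 in $N$ unknowns, with $k$ unknowns per equation. Mora and Mézard used the cavity method to predict which Hamming distances occur between its solutions. We prove their one-step replica symmetry breaking formula for the minimal and maximal distances between clusters, for all sufficiently large $k$ and all $\alpha$ from $10^7(\ln k)^2/k$ up to the satisfiability threshold. In the same range we determine the cluster diameter, and the exponential growth rates of the numbers of clusters and of solutions at inter-cluster distances. It follows that, for large $k$, the $x$-satisfiability threshold exists and is given by the cavity formula for every reduced distance $x$ at least $10^7\ln k/k$ away from $0$ and $1$.

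## I. Introduction

The solutions of a random constraint satisfaction problem are expected to split into distant clusters well before they disappear. One can probe this through the set of distances between solutions. A formula on $N$ variables is *$x$-satisfiable* if it has two solutions whose distance is within $\sqrt N$ of $xN$. This notion gave early rigorous evidence of clustering in random $k$-SAT [2, 3]. It came with the conjecture that $x$-satisfiability is lost at a sharp density $\alpha_c(x)$ of constraints.

Random $k$-XORSAT is the natural test case. Its satisfiability threshold $\alpha_c$ is known [4–6]. Its clusters, which appear at a density $\alpha_d<\alpha_c$, were identified in [7] and proved to be well connected and linearly separated in [8, 9]. These theorems do not determine how far apart the clusters are.

Mora and Mézard [1] answered that question heuristically. They computed a cluster diameter $x_1$ and extremal inter-cluster distances $x_2$ and $x_3$, deduced $\alpha_c(x)$, and conjectured that their method is exact. The distances $x_2,x_3$ come from a one-step replica symmetry breaking (1RSB) recursion on distributions of distributions, which they called distance survey propagation.

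Standard methods meet two obstacles. The first is that the local structure of the graph fluctuates, so plain moment bounds are not tight. This is familiar from irregular low-density parity-check codes [10], in contrast with regular ones [11]. The second is that distances are weights in a homogeneous system. This is a ferromagnet, whose Gibbs measure at the relevant field is dominated by the cluster of the zero vector. The quantities of interest belong to a metastable branch. They are therefore not covered by the results on satisfiability thresholds and free energies of diluted spin glasses [12, 13].

In this paper we prove the prediction for $x_2$ and $x_3$ when $k$ is large and $10^7(\ln k)^2/k\le\alpha<\alpha_c$. Since $\alpha_d\sim\ln k/k$ and $\alpha_c\to1$, this is all but a vanishing fraction of the clustered phase. The formulas are exact for each such fixed $k$. In the same range we obtain the diameter, for which the expression in [1] needs a correction. We also obtain the weight enumerator between $x_2$ and $x_3$, which [1] left for future work.

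The method is to write the indicator of the solution set as a sum over subsets of equations, and to discard the large subsets. What remains does not see the zero cluster, and it can be evaluated by a convergent expansion. To justify the truncation we cut the equations into groups of geometrically decreasing sizes. We then apply a second moment bound to one group at a time, conditionally on the others. The loss at each step is proportional to the size of the group, so the argument reaches the point where the entropy vanishes.

Several tools come from earlier work. Cluster expansions were applied to sparse codes in [14, 15]. Our treatment of atypical degrees is modelled on [12, 16]. We use disagreement percolation [18] in a random-cluster representation [19], and we identify the Bethe potential through its derivative, as in [20].

Section II gives the definitions and the results. Section III isolates the atypical regions of the graph. Section IV builds the expansion and identifies it with the cavity potential. Section V treats the diameter. Section VI shows that the expansion counts the actual clusters, and Section VII deduces the inter-cluster distances. Section VIII discusses what remains open.

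## II. Notations, definitions and results

Logarithms are natural, $H(x)=-x\ln x-(1-x)\ln(1-x)$, and "whp" means with probability tending to one as $N\to\infty$.

The formula has $M=\lfloor\alpha N\rfloor$ independent equations, or *checks*. Each involves a uniform $k$-subset of the variables and has a uniform right-hand side. Put $d=k\alpha$, let $\lambda$ be the largest solution of $\lambda=d(1-e^{-\lambda})^{k-1}$, and set
$$\Sigma(\alpha)=\big[1-(1+\lambda)e^{-\lambda}-\alpha(1-e^{-\lambda})^k\big]\ln2 .$$
It is known [4–6] that $\Sigma(\alpha)>0$ for $\alpha_d<\alpha<\alpha_c$, that $\alpha_c<1$, and that the formula is whp satisfiable below $\alpha_c$ and unsatisfiable above it.

In a satisfiable formula, the distances from any solution to the others are the weights $|\mathbf x|$ of the solutions of the homogeneous system. We call that system $G$ and work with it throughout.

### Clusters and their energies

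An *instance* is a finite homogeneous system in which some variables are declared to be *sources*. The instance $G$ has none. Each check has $k$ *slots*, and the degree of a variable is the number of slots it occupies.

*Leaf removal* repeatedly deletes a non-source variable of degree at most one, with its check if it has one. What remains is the *core*. Every solution of the core extends to the instance, and the set of its extensions is a *cluster*, as in [1]. The cluster of the zero vector is written $\mathbf 0$. On a tree, clusters correspond to the assignments of the sources that extend to a solution.

For a cluster $\mathbf c$ define
$$W_\beta(\mathbf c)=-\frac1\beta\ln\Big(\frac1{|\mathbf c|}\sum_{\mathbf x\in\mathbf c}e^{-\beta|\mathbf x|}\Big),\qquad Z(\beta,y)=\sum_{\mathbf c}e^{-yW_\beta(\mathbf c)} .$$
We extend $W_\beta$ by continuity to $\beta\in[-\infty,\infty]$. Thus $W_{+\infty}$ and $W_{-\infty}$ are the minimal and maximal weights in the cluster.

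### The cavity prediction

Let $T_0$ be a single source. The tree $T_{R+1}$ has a root lying in a Poisson$(d)$ number of checks, each completed by the roots of $k-1$ independent copies of $T_R$. Let $C_R$ be one check on the roots of $k$ independent copies of $T_R$. For a function $X$ of an instance put
$$\mathcal B_R[X]=\mathbb E X(T_{R+1})-(k-1)\alpha\,\mathbb E X(C_R),$$
and define
$$\Phi_\beta(y)=\lim_{R\to\infty}\mathcal B_R[\ln Z(\beta,y)],\qquad x_1(\alpha)=\lim_{R\to\infty}\mathcal B_R[W_{-\infty}(\mathbf 0)].\tag{1}$$

For $\beta=\pm\infty$, $\Phi_\beta$ is the 1RSB potential of [1], up to sign and the base of logarithms. To see this for $\beta=+\infty$, let $h\in\mathbb Z\cup\{\pm\infty\}$ be the minimal weight in a cluster of $T_R$ with root value 1, minus that with root value 0. Joining branches gives
$$u_a=\operatorname{sign}\Big(\prod_jh_j\Big)\min_j|h_j|,\qquad h=1+\sum_au_a .$$
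The law of $h$ is reweighted by $e^{-y\Delta}$, where $\Delta=\min(\sum_au_a^-,\,1+\sum_au_a^+)$ and terms with $\Delta=\infty$ are discarded. This is distance survey propagation, with infinite fields as the frozen messages. In $\mathcal B_R[\ln Z]$ the partition functions of the branches cancel, leaving the Bethe potential of the $R$-th iterate.

Similarly, $x_1$ is the Bethe energy of the messages used in [1] for the diameter. The expression given there counts a variable with zero total field as $1/2$. For one check on three otherwise free variables this yields $3/2$ instead of $2$. Definition (1) treats such ties correctly.

### Results

Set
$$\alpha_0=\frac{10^7(\ln k)^2}k,\qquad x_0=\frac{10^5\ln k}k,\qquad y_0=\ln\frac1{x_0}-1 .$$
A cluster of $G$ is a *bulk* cluster if all its weights lie in $[4x_0N,(1-4x_0)N]$. We shall see that whp every other cluster agrees, on all but $o(N)$ core variables, with the zero vector or, for even $k$, with the all-one vector.

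Throughout the paper $k\ge k_0$, where $k_0$ is a sufficiently large absolute constant.

**Theorem 1 (number of clusters at a given distance).** *Let $k\ge k_0$, $\alpha_0\le\alpha<\alpha_c$ and $\beta\in[-\infty,\infty]$.*

*(a) The limits (1) exist for $|y|\le y_0$. On $[3x_0,1-3x_0]$, the concave function*
$$\Sigma_\beta(x)=\min_{|y|\le y_0}\,[\Phi_\beta(y)+xy]$$
*has maximum $\Sigma(\alpha)$ and exactly two zeros.*

*(b) Let $I\subset[3x_0,1-3x_0]$ be a closed interval of positive length. Whp, the number of bulk clusters with $W_\beta/N\in I$ is $\exp(N\max_I\Sigma_\beta+o(N))$ if this maximum is positive, and is zero if it is negative.*

Let $x_2(\alpha)$ be the smaller zero of $\Sigma_{+\infty}$, and $x_3(\alpha)$ the larger zero of $\Sigma_{-\infty}$.

**Theorem 2 (the set of distances).** *Let $k\ge k_0$ and $\alpha_0\le\alpha<\alpha_c$. Let $\mathcal D=[0,x_1]\cup[x_2,x_3]$, with $[1-x_1,1]$ added if $k$ is even. For every $\varepsilon>0$, whp:*

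- *every distance between two solutions is within $\varepsilon N$ of $N\mathcal D$;*
- *every integer $w$ with $[w/N-\varepsilon,w/N+\varepsilon]\subset\mathcal D$ is the distance between two solutions.*

**Theorem 3 ($x$-satisfiability threshold).** *Let $k\ge k_0$ and $\min(x,1-x)\ge10^7\ln k/k$. Put*
$$\alpha_c(x)=\sup\{\alpha\in[\alpha_0,\alpha_c):\ x_2(\alpha)<x<x_3(\alpha)\}.$$
*The formula is whp $x$-satisfiable for every $\alpha<\alpha_c(x)$, and whp not $x$-satisfiable for every $\alpha>\alpha_c(x)$.*

**Theorem 4 (weight enumerator).** *Let $k\ge k_0$, $\alpha_0\le\alpha<\alpha_c$ and $x_2<x<x_3$. Put*
$$\mathcal F(\beta)=(1-\alpha)\ln2-\Sigma(\alpha)+\min_{0<m\le1,\ |m\beta|\le y_0}\frac{\Phi_\beta(m\beta)}m,\qquad s(x)=\min_{\beta\in\mathbb R}\,[\mathcal F(\beta)+\beta x].$$
*For every $\delta>0$ and all small enough $\varepsilon>0$, whp the number of solutions whose distance from a given solution is within $\varepsilon N$ of $xN$ lies between $e^{N(s(x)-\delta)}$ and $e^{N(s(x)+\delta)}$.*

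### Conventions for the proofs

We fix $\alpha\in[\alpha_0,\alpha_c)$ and fill the $kM$ slots of $G$ independently and uniformly. With probability bounded away from zero no check repeats a variable, so statements that hold whp transfer to the original model. We use the standard fact that the empirical laws of the depth-$R$ neighbourhoods of variables and of checks converge to those of $T_R$ and $C_R$. The constants
$$D=k^{40},\quad n_0=k^{-30}N,\quad\sigma=k^{-40},\quad\rho=k^{-300},\quad\eta=k^{-400},\quad\theta=k^{-2000}$$
are not optimized.

## III. Leaf removal and atypical regions

Two checks are adjacent if they share a variable. For a set $U$ of checks, let $\operatorname{var}(U)$ be its set of variables, and let $\operatorname{ov}(U)=k|U|-|\operatorname{var}(U)|$ be its overlap. In $G$, whp,
$$\operatorname{ov}(U)\le1.1\,|U|\quad\text{whenever }|U|\le n_0.\tag{2}$$
Indeed, the expected number of violating sets of size $s$ is at most $(eN/s)^s(ek^2s/N)^{1.1s}$, whose sum over $1\le s\le n_0$ tends to zero. In a tree, (2) holds for every $U$.

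A *seed* is a non-source variable of degree less than $10$ or more than $D$. A check is *seeded* if it contains a seed. Start from the set of seeded checks, and add a check whenever one of these rules applies:

1. more than $k/2$ of its slots hold variables of the current set;
2. it contains a non-source variable that has exactly one slot outside the current set.

Call the result $A$. It does not depend on the order of the additions.

**Lemma 1.** *In a tree, and whp in $G$, at least half the checks of each connected component of $A$ are seeded. In $G$, whp $|A|\le2Ne^{-d/2}$.*

*Proof.* Let $U$ be a component of the current set at any stage, and suppose it satisfies (2). An addition by rule 1 raises the overlap by more than $k/2$. So $U$ has at most $2.2|U|/k$ such checks. An addition by rule 2 puts into $U$ the last slot of a variable of degree at least 10. These variables are distinct, and each contributes at least 9 to the overlap. So there are at most $1.1|U|/9$ such additions. Hence more than half of $U$ is seeded.

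By the Poisson law of the degrees, $G$ has whp at most $Ne^{-d/2}$ seeded checks. The process therefore cannot exceed $2Ne^{-d/2}$ checks, which is far below $n_0$. ∎

Call a set $A$ of checks *admissible* if it has the following two properties, as the set just built does:

- every check outside $A$ has only variables of degree at most $D$, and has at least $k/2$ slots outside $\operatorname{var}(A)$;
- no non-source variable has exactly one slot outside $A$.

Let $B$ consist of $\operatorname{var}(A)$ and the isolated variables. Checks outside $A$ and variables outside $B$ are *good*. We write $V$ for the set of good variables, $N_g=|V|$, and $M_g$ for the number of good checks. The connected components of $(B,A)$ are the *blocks*. Since $d\ge10^7(\ln k)^2$, in $G$ we have whp
$$|A|,\ |B|\le k^{-1000}N.\tag{3}$$

By the second property, leaf removal never deletes a good check. It thus acts inside each block separately, and all good variables are in the core. A *state* $\xi$ is an assignment of the core variables of $B$ satisfying the core checks of $A$. States form a product set over the blocks. A cluster is a pair $(\xi,\mathbf x_V)$ that satisfies all good checks.

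Group the deleted variables into components $K$, two being adjacent if they share a check. Each $K$ lies in one block, together with its checks. A cluster is a product set over these components, so
$$W_\beta(\mathbf c)=\sum_{i\in\text{core}}x_i+\sum_KW_{\beta,K}=|\mathbf x_V|+W_\beta(\xi),\qquad0\le W_{\beta,K}\le|K|.\tag{4}$$
Here $W_\beta(\xi)$ is a sum of one term per block.

We next show that blocks stay small even after weak random links are added. Take each connected set $\Gamma$ of checks with no variable of degree above $D$, and declare it *open* independently with probability $k^{-200|\Gamma|}$. A given check lies in at most $(ekD)^s$ such sets of size $s$. A check is *marked* if it is seeded or belongs to an open set.

**Lemma 2.** *(a) Consider $T_R$, or a central check on the roots of $k$ independent such trees of arbitrary depths. The expected number of connected sets of $s$ checks that contain the root, respectively the central check, and have at least $s/4$ marked checks is at most $4k^{-s}$.*

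*(b) In $G$, let $X_\nu$ be the largest number of checks covered by disjoint connected sets, each of size at least $\nu$ and at least one third marked. Then $\lim_{\nu\to\infty}\limsup_N\mathbb EX_\nu/N=0$.*

*Proof.* (a) Let $b=k^{32}$. Give a connected set $U$ the weight $k^{-3|U|}$, times $b$ for each slot of $U$ occupied by a seed. Let $Q$ be the expected total weight of the sets hanging below a variable, including the empty set and the factor for the slot above it.

We show by induction on the depth that $Q\le1+1/k$. For a source $Q=1$. If the bound holds one level down, each child check contributes at most $k^{-3}(1+1/k)^{k-1}\le3k^{-3}$. With $X$ a Poisson$(d)$ variable,
$$Q\le e^{3dk^{-3}}+\mathbb E\big[b(1+b)^X;\ X<10\text{ or }X\ge D\big]\le1+1/k .$$
The last step uses $10^7(\ln k)^2\le d<k$ and $\mathbb E[(1+b)^X;X\ge D]\le2^{-D}e^{2d(1+b)}$.

The expected total weight at the root or central check is thus at most 2. So the expected number of sets of size $s$ is at most $2k^{3s}$. The expected number with at least $s/8$ seeded checks is at most $2k^{3s}b^{-s/8}=2k^{-s}$.

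Summing over covering families, $j$ given checks all lie in open sets with probability at most
$$k^{-100j}\prod_{\Gamma\text{ meeting them}}\big(1+k^{-100|\Gamma|}\big)\le(2k^{-100})^j.$$
The sets with at least $s/8$ such checks therefore contribute at most $2k^{3s}2^s(2k^{-100})^{s/8}\le2k^{-s}$.

(b) In a depth-first spanning tree of a connected set of checks, the children of a check are pairwise non-adjacent, so there are at most $k$ of them. Repeatedly cut off a minimal rooted subtree with at least $\nu$ checks, and attach the final remainder to the last piece. This partitions a connected set of size at least $\nu$ into connected pieces of sizes in $[\nu,(k+1)\nu]$.

If a third of the set is marked, the pieces that are at least one quarter marked cover at least a ninth of it. Belonging to a connected set of such a size, at least one quarter marked, is a local property of a check. Local convergence and (a) give $\limsup\mathbb EX_\nu/N\le36\sum_{s\ge\nu}k^{-s}$. ∎

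A *percolation component* is a connected component of the union of $A$ and the open sets. By Lemma 1 at least half of it is marked, so Lemma 2 applies to it. In particular, whp only $o(N)$ variables of $G$ lie in blocks that contain a cycle or have size above any given $\nu(N)\to\infty$.

## IV. Distance landscape: the polymer expansion

### A. An effective measure on the blocks

Consider a tree, or an instance satisfying (2), with an admissible set $A$. Let $\chi_a=(-1)^{\sum_{i\in a}x_i}$ and $\chi_U=\prod_{a\in U}\chi_a$. The indicator that all good checks are satisfied is $2^{-M_g}\sum_U\chi_U$, where $U$ runs over the sets of good checks.

Fix $\xi$ and give each good variable the weight $e^{-y_ix_i}$. The normalized average of $\chi_U$ is
$$z_U=\pm\prod_{i\in\partial U}\tanh(y_i/2),$$
where $\partial U$ is the set of good variables occupying an odd number of slots of $U$. The sign depends on $\xi$. The number $z_U$ factorizes over the connected components of $U$.

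Define $\Xi(\xi,y)$ as the sum of $z_U$ over the sets $U$ whose components all have size at most $n_0$. On a tree we impose no size restriction.

Let the $y_i$ lie in the rectangle $\Omega=\{|\operatorname{Re}y|\le y_0+2,\ |\operatorname{Im}y|\le1\}$. For $y=u+it\in\Omega$,
$$|\tanh(y/2)|^2=\frac{\cosh u-\cos t}{\cosh u+\cos t}\le1-\frac{x_0}6 .$$
For each allowed component $U$, (2) gives $|\partial U|\ge k|U|/2-2\operatorname{ov}(U)\ge k|U|/3$. Hence $|z_U|\le\theta^{|U|}$.

We use the theorem of Kotecký and Preiss [17] in the following form. Suppose that every allowed connected $U$ satisfies
$$\sum_{U'}|z_{U'}|(e/\eta)^{|U'|}\le|U|,$$
the sum being over allowed connected $U'$ that share a variable with $U$. Then $\Xi\ne0$ and
$$\ln\Xi=\sum_\Gamma\varphi_\Gamma,\qquad|\varphi_\Gamma|\le\eta^{|\Gamma|}.\tag{5}$$
Here $\Gamma$ runs over connected sets of good checks. The term $\varphi_\Gamma$ is an analytic function of the $z_U$ with $U\subset\Gamma$, and is real when they are real.

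The hypothesis holds because $kD\sum_{s\ge1}(ekD)^s(e^2\theta/\eta)^s\le1$. This bound also allows each $\chi_a$ to be multiplied by a complex factor of modulus at most $e$. Summing (5) over the sets containing a given check, we obtain:
$$|\ln\Xi|\le\rho M_g,\ \text{ and changing the factors of }j\text{ checks changes }\ln\Xi\text{ by at most }\rho j.\tag{6}$$

Now take all $y_i=y$ and put
$$f_\xi(y)=N_g\ln(1+e^{-y})+\ln\Xi(\xi,y),\qquad\widehat Z(\beta,y)=2^{-M_g}\sum_\xi e^{-yW_\beta(\xi)+f_\xi(y)} .$$
For real $y$ the summands are positive. They define a probability measure $\langle\cdot\rangle$ on states. On a tree $\widehat Z=Z$, but on $G$ the two are different.

On $G$, Cauchy's estimate and $(\ln(1+e^{-y}))''=1/(2+2\cosh y)$ give
$$f_\xi'(y)=-\frac{N_g}{1+e^y}+O(\rho N),\qquad\operatorname{Re}f_\xi''(y)\ge\frac{x_0N}2\tag{7}$$
for $|\operatorname{Re}y|\le y_0+1$ and $|\operatorname{Im}y|\le1/2$.

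### B. Locality

A *share* is a rule assigning a number $w_i\in[0,1]$ to each variable, given a cluster, as follows. On the core, $w_i=x_i$. For a deleted variable, $w_i$ depends only on its place in its component $K$, the checks of $K$, and the core values in those checks. We use two shares:

- $w_i=W_{\beta,K}/|K|$, whose sum over all variables is $W_\beta$ by (4);
- for finite $\beta$, the mean of $x_i$ in the cluster under the weight $e^{-\beta|\mathbf x|}$.

Define
$$g_i(\xi)=w_i\quad(i\in B),\qquad g_i(\xi)=\frac1{1+e^y}-\sum_\Gamma\partial_{y_i}\varphi_\Gamma\quad(i\in V).$$
Only sets with $i\in\operatorname{var}(\Gamma)$ contribute, and $|\partial_{y_i}\varphi_\Gamma|\le\eta^{|\Gamma|}$ for real $|y|\le y_0$. On a tree, $\langle g_i\rangle$ is the mean of $w_i$ under the weight $e^{-yW_\beta}$. For the first share, on any instance, $-\partial_y\ln\widehat Z=\sum_i\langle g_i\rangle$.

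Let $F$ be $G$ or a tree, with the set $A$ of Section III. Let $F'$ be a subtree of $F$, with at most $n_0$ checks if $F=G$. Its sources are those of $F$, together with a set $\partial$ that contains every variable of $F'$ that has lost a check. The restriction of $A$ to $F'$ is admissible, and we use it for $F'$. Write $i\leftrightarrow\partial$ if a percolation component of $F$ contains both $i$ and a variable of $\partial$.

**Lemma 3.** *For real $|y|\le y_0$ and every variable $i\notin\partial$ of $F'$,*
$$|\langle g_i\rangle_F-\langle g_i\rangle_{F'}|\le\mathbb P(i\leftrightarrow\partial).$$

*Proof.* Write $e^{\varphi_\Gamma}=e^{-\eta^{|\Gamma|}}(1+v_\Gamma(\xi))$, with $0\le v_\Gamma\le3\eta^{|\Gamma|}$. Expanding $\prod_\Gamma(1+v_\Gamma)$ gives a joint law for $\xi$ and a family of *active* sets. Given $\xi$ and the status of all other sets, $\Gamma$ is active with probability at most $3\eta^{|\Gamma|}$.

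Take independent samples for $F$ and $F'$, and explore from $\partial$. When a variable is reached, declare its whole block in $F$ reached, if it has one. Then reveal, in both samples, the status of every $\Gamma$ containing that variable. If $\Gamma$ is active in either sample, all its variables are reached. Since $6\eta^{|\Gamma|}\le k^{-200|\Gamma|}$, this exploration is dominated by the percolation.

When it ends, the revealed inactive sets contribute a factor 1, and the revealed active sets involve only reached variables. An unreached block or unrevealed $\Gamma$ that meets $F'$ avoids $\partial$. It therefore lies in $F'$, with the same core and the same weight in both instances. So the unreached blocks of $F'$ have the same conditional law in the two samples, and we may couple them to agree. This proves the claim for $i\in B$.

For good $i$, the terms of $g_i$ whose $\Gamma$ has no reached variable agree. The probability that $\Gamma$ has a reached variable is at most $k^{200|\Gamma|}\mathbb P(i\leftrightarrow\partial)$, because opening $\Gamma$ then joins $i$ to $\partial$. It remains to note that $\sum_{\Gamma:\,i\in\operatorname{var}(\Gamma)}2(\eta k^{200})^{|\Gamma|}\le1$. ∎

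**Lemma 4.** *For either share, $\mathbb E\langle g_{\rm root}\rangle_{T_R}$ and $\mathcal B_R[\sum_i\langle g_i\rangle]$ converge to a common limit $\omega$, uniformly in $\beta$ and $|y|\le y_0$. Moreover $N^{-1}\sum_i\langle g_i\rangle_G\to\omega$ in probability.*

*Proof.* Cutting $T_{R+1}$ at depth $R$ gives $T_R$. By Lemmas 3 and 2(a), the root expectations differ by $O(k^{-R})$, so they converge uniformly.

Let $C_R'$ be a central check with $k-1$ branches $T_R$ and one branch $T_{R+1}$. Let $\mathcal S$ be the sum of $\langle g_i\rangle$ over a specified branch of depth $R$. Distinguishing one of the Poisson many checks at the root of $T_{R+1}$ produces $C'_R$. Since $(k-1)\alpha k=d(k-1)$, it follows that
$$\mathcal B_R\Big[\sum_i\langle g_i\rangle\Big]=\mathbb E\langle g_{\rm root}\rangle_{T_{R+1}}+d(k-1)\big(\mathbb E\mathcal S(C_R')-\mathbb E\mathcal S(C_R)\big).$$
We obtain $C_R$ by cutting the long branch of $C_R'$. A percolation component joining the specified branch to the cut contains the central check and at least $R$ checks. By Lemmas 3 and 2(a), the last difference is at most $\sum_{s\ge R}ks\cdot4k^{-s}$ in absolute value, which tends to zero.

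For $G$, apply Lemma 3 to the depth-$R$ neighbourhood of each variable. It is a tree for all but $o(N)$ of them. The total error has expectation at most $k\,\mathbb EX_R+o(N)$. Local convergence and Lemma 2(b) finish the proof. ∎

**Proposition 5.** *For $|y|\le y_0$, the limit $\Phi_\beta(y)$ exists and $N^{-1}\ln\widehat Z_G(\beta,y)\to\Phi_\beta(y)$ in probability. The function $\Phi_\beta$ is $C^1$ and strictly convex, with $\Phi_\beta(0)=\Sigma(\alpha)$ and*
$$\Phi_\beta(y)=\ln(1+e^{-y})-\alpha\ln2+O(\rho),\qquad\Phi_\beta'(y)=-\frac1{1+e^y}+O(\rho).\tag{8}$$
*The function $(m,\beta)\mapsto\Phi_\beta(m\beta)$ is $C^1$ on $\{|m\beta|<y_0\}\subset\mathbb R^2$.*

*Proof.* First take $y=0$, where $Z$ counts clusters. Call a tree *frozen* if its sources determine its root. The root value is then a nonzero linear function of the cluster, and hence is uniform. The probability $p_R$ that $T_R$ is frozen satisfies $p_0=1$ and $p_{R+1}=1-\exp(-dp_R^{k-1})$. So $p_R\downarrow1-e^{-\lambda}$.

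Divide $Z$ by the product of its values on the branches. For $C_R$ the ratio is $1/2$ if all $k$ branches are frozen, and 1 otherwise. For $T_{R+1}$ it is $2^{-(j-1)^+}$, where $j$ counts the root checks with $k-1$ frozen branches. Hence
$$\Phi_\beta(0)=\big[-(\lambda-1+e^{-\lambda})+(k-1)\alpha(1-e^{-\lambda})^k\big]\ln2=\Sigma(\alpha).$$

On $G$ we have $\Xi=1$ at $y=0$. The checks of a block without cycles are linearly independent. So $\ln\widehat Z_G(\beta,0)=(N_c-M_c)\ln2+o(N)$, where $N_c$ and $M_c$ count core variables and core checks. Leaf removal acts inside blocks, so by Lemma 2(b) these counts can be read from large neighbourhoods. The root of $T_{R+1}$ is in the core exactly when $j\ge2$, and the central check of $C_R$ exactly when all its branches are frozen. This recovers the known limits [21]
$$N_c/N\to1-(1+\lambda)e^{-\lambda},\qquad M_c/N\to\alpha(1-e^{-\lambda})^k,$$
and proves the convergence at $y=0$.

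Integrating Lemma 4 over $y$ gives existence, convergence and the $C^1$ property. Equations (3), (6) and (7) give (8). By (7), each summand of $e^{-x_0Ny^2/4}\widehat Z_G$ is log-convex. So $\Phi_\beta(y)-x_0y^2/4$ is convex.

Finally, on a tree, the derivatives of $\ln Z(\beta,m\beta)$ in $m$ and in $\beta$ are $-\beta\sum_i\langle g_i\rangle$ for the first share and $-m\sum_i\langle g_i\rangle$ for the second. Their images under $\mathcal B_R$ are continuous, and they converge locally uniformly by Lemma 4. ∎

## V. Diameter

We first isolate the solutions close to zero. The choice of $\alpha_0$ gives
$$H(u)<0.1\,\alpha\min(ku,1)\qquad(k^{-400}\le u\le4x_0).\tag{9}$$
For $u\le1/k$ this follows from $H(u)\le401u\ln k$. For larger $u$ it follows from $H(u)\le4x_0\ln k$. We also have
$$\tfrac12\big(1+(1-2u)^{k/2}\big)\le e^{-0.3\min(ku,1)}\qquad(0\le u\le\tfrac12).\tag{10}$$

Let $S$ be the set of the last $\lfloor\sigma N\rfloor$ checks. Let $G_0$ be the system formed by the other $M_0\ge\alpha N/2$ checks. Call a core solution *balanced* if its fraction of ones on $V$ lies in $[2x_0,1-2x_0]$.

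**Lemma 6.** *Whp the following holds for every system $G^-$ obtained from $G$ by deleting good checks of $S$, in such a way that all non-seed variables of $G$ keep degree at least 10. Up to adding the all-one vector when $k$ is even, every solution with weight outside $[4x_0N,(1-4x_0)N]$ has weight at most $k^{-400}N$ and has $o(N)$ ones on the core. In particular, $G^-$ has $e^{o(N)}$ unbalanced core solutions.*

*Proof.* The expected number of solutions of $G_0$ of weight $uN$ is at most
$$e^{NH(u)}\Big(\frac{1+(1-2u)^k}2\Big)^{M_0}.$$
By (9) and (10) this is exponentially small for $k^{-400}\le u\le4x_0$. For odd $k$ it is also exponentially small for $u\ge1-4x_0$. For even $k$ we use the symmetry $u\leftrightarrow1-u$.

Now take a solution of $G^-$ with support $E$, where $|E|\le k^{-400}N$. Let $U$ be the set of checks of $G^-$ that meet $E$. Then $|U|\le|A|+D|E|\le n_0$.

Let $U'$ be a component of $U$. An unseeded check of $U'$ has at least two slots held by non-seed variables of $E$. Such a variable has all its slots, at least 10, in $U'$. It therefore contributes at least $0.9$ per slot to $\operatorname{ov}(U')$. By (2), at most $1.1|U'|/1.8$ checks of $U'$ are unseeded, so more than a third are seeded.

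By Lemma 2(b) and the scarcity of short cycles, the components of $U$ that contain a cycle cover $o(N)$ checks, uniformly in $E$ and $G^-$. The other components contain no core variable of $E$. Indeed, each core variable of $E$ has at least two slots in core checks, and each core check meeting $E$ has at least two slots in $E$. This forces a cycle. ∎

By (3), a cluster has diameter at most $k^{-1000}N$. Lemma 6 with $G^-=G$ then shows that the bulk clusters are exactly the balanced ones.

**Proposition 7.** *The limit $x_1$ in (1) exists, and $x_1\le k^{-1000}$. Whp:*

*(a) every cluster with $o(N)$ ones on the core has maximal weight $x_1N+o(N)$;*

*(b) every cluster $\mathbf c$ contains solutions of all integer weights from $W_{+\infty}(\mathbf c)$ to $W_{-\infty}(\mathbf c)-o(N)$.*

*Proof.* Repeat the proof of Lemma 4, replacing $\langle g_i\rangle$ by the first share of the cluster $\mathbf 0$ at $\beta=-\infty$. The analogue of Lemma 3 is immediate, since this share vanishes on good variables and is unchanged on a block that avoids $\partial$. Thus $x_1$ exists and $W_{-\infty}(\mathbf 0)/N\to x_1$. The bound on $x_1$ follows from (3).

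A cluster as in (a) differs from $\mathbf 0$ on $o(N)$ good variables and $o(N)$ blocks. By Lemma 2(b) these blocks have total size $o(N)$, which proves (a).

For (b), start from a solution of minimal weight. Switch the non-isolated components $K$ of size at most $\ln N$ to their maximal weight, one at a time. The larger components have total size $o(N)$. The gaps between successive weights are filled using the isolated variables, of which there are whp at least $e^{-d}N/2$. ∎

All clusters are translates of $\mathbf 0$, so their common diameter is $x_1N+o(N)$.

## VI. Counting the clusters

Fix $\beta$. For a state $\xi$ and an integer $n$ with $n/N_g\in[2x_0,1-2x_0]$, put
$$\Lambda(\xi,n)=2^{-M_g}\min_{|y|\le y_0+1}e^{f_\xi(y)+ny}.$$
A *cell* is a pair $(\mathcal X,n)$, where $\mathcal X$ is a nonempty level set of $\lfloor W_\beta(\xi)\rfloor$. There are $O(N^2)$ cells. For a cell, let $\Lambda=\sum_{\xi\in\mathcal X}\Lambda(\xi,n)$. Let $\mathcal N$ be the number of clusters with $\xi\in\mathcal X$ and $|\mathbf x_V|=n$.

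**Proposition 8.** *Fix $0<\varepsilon<\sigma/100$. Whp every cell satisfies $\mathcal N\le e^{\varepsilon N}\Lambda$, and every cell with $\Lambda\ge e^{\varepsilon N}$ satisfies $\mathcal N\ge\Lambda/N$.*

The proof occupies this section. We may restrict attention to cells with
$$\binom{N_g}n\ge2^{M-\sigma N/10}.\tag{11}$$
For any other cell, (3) and (6) give $\Lambda<1$. A cluster in such a cell contains a solution of a weight $w\in[x_0N,(1-x_0)N]$ with $\binom Nw<2^{M-\sigma N/20}$. The expected number of such solutions is at most $N2^{-\sigma N/20}(1+\theta)^M\to0$. So whp $\mathcal N=0$ for all these cells.

### A. Checks that can be resampled

Call a check of $S$ *free* if each of its slots holds a good variable that has degree in $[10,D-1]$ in $G_0$ and occupies no other slot of $S$. Whp at most $2k^2\sigma^2N$ checks of $S$ are not free. Indeed, at most $(1+o(1))k^2\sigma^2N$ checks share a variable with another slot of $S$, and the other conditions exclude at most $k^{-900}N$.

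Let $G^-$ be $G$ without its free checks, and let $\tau$ be their number. Lemma 6 applies to $G^-$. The *pool* consists of the good variables that have degree in $[10,D-1]$ in $G_0$ and appear in no non-free check of $S$.

Replace the variables in the free checks by any other sequence of distinct variables from the pool. The seeds do not change. Every step in the construction of $A$ remains legal, since no slot of a variable of $B$ is affected, and no new step becomes possible. Hence $A$, the blocks, the states, $W_\beta(\xi)$ and the set of free indices are unchanged.

Consequently these objects are determined by $G^-$, with its checks labelled. Given $G^-$, the slots of the free checks are a uniform sample without replacement from the pool. The same holds for any subset of these slots given all the others. Whp the available pool always misses at most $2k\sigma N$ variables.

**Lemma 9.** *Let $U$ be a set of free checks. Condition on $G^-$, with the pool as above, and on any other free checks. Then $|\mathbb E\chi_U(\mathbf c)|\le\theta^{3|U|}$ for every fixed balanced $\mathbf c$.*

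*Proof.* Choose $\lceil x_0N\rceil$ disjoint pairs in the available pool, each made of a zero and a one of $\mathbf c$. Let $Q$ count the pairs with exactly one member sampled. If $Q>0$, exchanging the two members of the first such pair reverses the sign of $\chi_U$. This is a measure-preserving involution, so
$$|\mathbb E\chi_U|\le\mathbb P(Q=0)\le\mathbb E\,2^{-Q}.$$
Each successive draw raises $Q$ by one with probability at least $1.9x_0$, and lowers it by one with probability at most $2k\sigma$. Therefore $\mathbb E2^{-Q}\le(1-0.95x_0+2k\sigma)^{k|U|}\le\theta^{3|U|}$. ∎

### B. The truncated count

Let $G_t$ be $G^-$ with the first $t$ free checks restored, for $0\le t\le\tau$. Define $\mathcal N_t$ and $\Lambda_t$ for $G_t$, using the same set $A$. By (6),
$$2e^{-\rho}\le\Lambda_{t-1}/\Lambda_t\le2e^\rho.\tag{12}$$

For a group $I$ of checks with a cutoff $\kappa$, put
$$P_I=\prod_{a\in I}(1+\chi_a),\qquad L_I=\sum_{U\subset I,\ |U|\le\kappa}\chi_U .$$
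Fix $t$. We use the following groups.

- $I_0$ is the set of good checks of $G_0$, with cutoff $k^{-31}N$.
- Let $J\ge0$ be the least integer with $t/2^J\le\varepsilon N$. Put $r_j=\lfloor t/2^j\rfloor$ for $j<J$, and $r_J=0$. For $1\le j\le J$, the group $I_j$ consists of the free checks with ranks in $(t-r_{j-1},\,t-r_j]$. Its size is $\ell_j=r_{j-1}-r_j$ and its cutoff is $\ell_j/100$.

The number $J$ is bounded in terms of $\varepsilon$, and every $\ell_j$ is at least $\varepsilon N-1$. We have $r_j\le\ell_j\le r_j+1$ for $1\le j<J$, and $\ell_J\le2\varepsilon N$. Counting terms gives $|L_{I_j}|\le e^{0.057\ell_j}$ for $j\ge1$.

The number $\mathcal N_t$ is the sum, over $\xi\in\mathcal X$ and $|\mathbf x_V|=n$, of the product of $(1+\chi_a)/2$ over the good checks of $G_t$. Let $Y_j$ be the same sum with $P_{I_l}$ replaced by $L_{I_l}$ for all $l>j$. Then $Y_J=\mathcal N_t$, and $Y_{-1}$ is the fully truncated count.

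**Lemma 10.** *Whp $Y_{-1}=\Theta(\Lambda_t/\sqrt N)$, uniformly in $t$ and in the cell.*

*Proof.* Fix $\xi$. Apart from the power of two, its contribution is
$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{ny}(1+e^{-y})^{N_g}\sum_{U\in\mathcal U}z_U(y)\,dv,\qquad y=y_*+iv .$$
Here $\mathcal U$ is the family of sets that respect all the cutoffs. These sets have size at most $(k^{-31}+\sigma)N\le n_0$. We take for $y_*$ the minimizer defining $\Lambda_t(\xi,n)$, which is an interior point by (7).

Let $|v|\le1/2$. Choose some of the groups, and multiply the $\chi_a$ of each by a complex variable of modulus $e$. By (6) and Cauchy's estimate, the terms of $\Xi$ that exceed the cutoff in every chosen group have a sum of modulus at most
$$|\Xi|\prod_{\text{chosen }I}2e^{-\kappa_I+\rho|I|}.$$
Inclusion–exclusion gives $\sum_{\mathcal U}z_U=\Xi\,(1+O(e^{-cN}))$ for some $c>0$. By (7) and Laplace's method, this part of the integral equals
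$$(1+o(1))\,\frac{e^{f_\xi(y_*)+ny_*}}{\sqrt{2\pi f_\xi''(y_*)}},\qquad f_\xi''(y_*)=\Theta(N).$$

Now let $1/2\le|v|\le\pi$. Then $|1+e^{-y}|\le e^{-x_0/10}(1+e^{-y_*})$. Each term $(1+e^{-y})^{N_g-|\partial U|}(1-e^{-y})^{|\partial U|}$ thus has modulus at most $e^{-x_0N/11}(1+e^{-y_*})^{N_g}$. There are at most $e^{NH(k^{-30})}$ terms, and $\Xi(\xi,y_*)\ge e^{-\rho N}$. So this part is exponentially smaller. ∎

### C. Undoing the truncations

Suppose two assignments $\mathbf c,\mathbf c'$ satisfy $|\mathbb E\chi_U(\mathbf c)\chi_{U'}(\mathbf c')|\le\theta^{|U\cup U'|}$ for all $U,U'\subset I$. Since each cutoff is at least $k^{-31}|I|$,
$$\big|\mathbb E\,(P_I-L_I)(\mathbf c)\,(P_I-L_I)(\mathbf c')\big|\le\sum_{s>\kappa}\binom{|I|}s(3\theta)^s\le\theta^{\kappa/2}(1+3\sqrt\theta)^{|I|}\le e^{-100\kappa}.\tag{13}$$

**Lemma 11.** *Whp $|Y_0-Y_{-1}|\le e^{-\sigma N/20}\Lambda_t$ for all $t$ and all cells satisfying (11).*

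*Proof.* We remove the dependence of $B$ on the graph by a union bound. Fix the following deterministic data:

- a set $B$ of at most $k^{-1000}N$ variables, with complement $V$, and a vector $\xi\in\{0,1\}^B$;
- a set of at most $2k^2\sigma^2N$ indices of $S$, declared not free;
- the integers $n$ and $t$.

There are at most $e^{\sigma N/8}$ choices. Reveal $S$, and the slots of $G_0$ that fall in $B$. The other slots of $G_0$ are independent and uniform on $V$. Call a check good if it has at least $k/2$ slots in $V$. For the true $B$ this agrees with the earlier definition.

Let $g(\mathbf x_V)$ be the product of the factors contributed to $Y_0$ by the good checks of $S$, without the powers of two. It is now a fixed function, and $|g|\le e^{0.06\sigma N}$. Put
$$\mathcal R=\binom{N_g}n^{-1}\sum_{|\mathbf x_V|=n}(P_{I_0}-L_{I_0})\,g .$$

We expand $\mathbb E\mathcal R^2$ over pairs of vectors. Let their distance be $uN_g$ or $(1-u)N_g$, with $u\le1/2$. For a single check, each of the two characters has mean at most $\theta$ in absolute value. Their product has mean at most $(1-2u)^{k/2}$ in absolute value.

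If $u\ge x_0$, then (13) applies. If $u<x_0$, bounding every term shows that the left side of (13) is at most $(1+2\theta+(1-2u)^{k/2})^{M_0}$. A given vector has at most $2e^{NH(u)}$ partners for each $u$. By (9) and (10), the sum over its partners with $u<x_0$ is at most $2^{M_0}e^{\rho N}$. With (11) we get
$$\mathbb E\mathcal R^2\le e^{0.12\sigma N}\Big(e^{-100k^{-31}N}+2e^{\rho N}2^{-0.9\sigma N}\Big)\le e^{-0.45\sigma N}.$$
So whp $|\mathcal R|\le e^{-\sigma N/10}$ for all choices of the data, including the true ones. To conclude, sum over $\xi\in\mathcal X$ and use $e^{f_\xi(y)+ny}\ge\binom{N_g}ne^{-\rho N}$. ∎

The smaller groups allow no such union bound. For them we use the exact conditional law of the free checks.

**Lemma 12.** *Whp $\mathcal N_t=\Theta(\Lambda_t/\sqrt N)$, uniformly over the cells satisfying (11) and the $t$ with $\Lambda_t\ge e^{\varepsilon N}$.*

*Proof.* Let $1\le j\le J$ and $t'=t-r_{j-1}$. Then
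$$Y_j-Y_{j-1}=2^{-r_{j-1}}\sum_{\mathbf c}(P_{I_j}-L_{I_j})(\mathbf c)\prod_{l>j}L_{I_l}(\mathbf c),$$
where $\mathbf c$ runs over the $\mathcal N_{t'}$ core solutions of $G_{t'}$ in the cell. Condition on everything except the checks of $I_j$, and expand the square over pairs $\mathbf c,\mathbf c'$.

Suppose $\mathbf c+\mathbf c'$ is balanced. Write
$$\chi_U(\mathbf c)\chi_{U'}(\mathbf c')=\chi_{U\setminus U'}(\mathbf c)\,\chi_{U'\setminus U}(\mathbf c')\,\chi_{U\cap U'}(\mathbf c+\mathbf c').$$
Apply Lemma 9 to the largest of the three sets, given the other two. This verifies the hypothesis of (13), whose bound is $e^{-\ell_j}$.

By linearity, $\mathbf c+\mathbf c'$ is a core solution of $G^-$. By Lemma 6, each $\mathbf c$ therefore has only $e^{o(N)}$ partners with an unbalanced sum. For those we use the Cauchy–Schwarz inequality and
$$\mathbb E(P_{I_j}-L_{I_j})^2(\mathbf c)\le\sum_{U,U'\subset I_j}\theta^{|U\triangle U'|}\le(2e^\theta)^{\ell_j}.$$

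These bounds use only properties of $G^-$ that hold whp. There are $O(N^3)$ choices of the cell, $t$ and $j$. By Markov's inequality, whp all of them satisfy
$$(Y_j-Y_{j-1})^2\le e^{o(N)}\,4^{-r_{j-1}}e^{0.12r_j}\Big[\mathcal N_{t'}^2\,e^{-\ell_j}+\mathcal N_{t'}(2e^\theta)^{\ell_j}\Big].\tag{14}$$

On this event we prove by induction on $t$ that $|\mathcal N_t-Y_{-1}|\le\Lambda_t/N$ whenever $\Lambda_t\ge e^{\varepsilon N}$. If $J=0$, this follows from Lemma 11.

Otherwise $t'<t$, and $\Lambda_{t'}\ge\Lambda_t$ by (12). The induction hypothesis, Lemma 10 and (12) give $\mathcal N_{t'}\le\Lambda_{t'}\le(2e^\rho)^{r_{j-1}}\Lambda_t$. Inserting this in (14),
$$\frac{(Y_j-Y_{j-1})^2}{\Lambda_t^2}\le e^{o(N)}\Big[e^{0.12r_j+2\rho r_{j-1}-\ell_j}+e^{-\varepsilon N-(\ln2-0.12)r_j+(\rho+\theta)r_{j-1}}\Big].$$
The right side is at most $e^{-\varepsilon N/2}$. For the first term, use $r_j\le\ell_j$ and $\ell_j\ge\varepsilon N-1$. For the second, use $r_{j-1}\le2r_j+1$ if $j<J$, and $r_{J-1}\le2\varepsilon N$ if $j=J$.

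Summing over $j$ and adding Lemma 11 completes the induction. Lemma 10 then gives the claim. ∎

*Proof of Proposition 8.* If $\Lambda=\Lambda_\tau\ge e^{\varepsilon N}$, Lemma 12 gives both bounds.

Suppose instead that $\Lambda<e^{\varepsilon N}$. By (11) and (6), $\Lambda_0\ge2^{\tau-\sigma N/10}e^{-\rho N}\ge e^{\varepsilon N}$. Let $t$ be the last index with $\Lambda_t\ge e^{\varepsilon N}$, and put $r=\tau-t$. Then $\mathcal N_t\le\Lambda_t\le3e^{\varepsilon N}$.

By Lemma 9, a balanced core solution satisfies $r$ further free checks with conditional probability at most $(e^\theta/2)^r$. By Markov's inequality, whp
$$\mathcal N\le N^4\,\mathcal N_t\,(e^\theta/2)^{\tau-t}$$
simultaneously for all cells and all $t$. If $r\ge2\varepsilon N$, the right side is less than 1, so $\mathcal N=0$. If $r<2\varepsilon N$, (12) bounds it by $N^4e^{(\theta+\rho)r}\Lambda\le e^{\varepsilon N}\Lambda$. ∎

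## VII. Minimal and maximal distances between clusters

*Proof of Theorem 1.* The limits exist by Propositions 5 and 7. By (8), every $x\in[3x_0,1-3x_0]$ equals $-\Phi_\beta'(y)$ for some $|y|<y_0$, and
$$\Sigma_\beta(x)=H(x)-\alpha\ln2+O(\rho).\tag{15}$$
By (9), $\Sigma_\beta$ is negative at both ends of this interval. Its maximum is $\Phi_\beta(0)=\Sigma(\alpha)>0$, attained only at $a_\beta=-\Phi_\beta'(0)$. Concavity gives (a).

For (b), let $\mu_N$ be the positive measure that puts mass $\Lambda(\xi,n)$ at $(W_\beta(\xi)+n)/N$, for every $\xi$ and $n$. For $|y|\le y_0$ we claim that
$$e^{-1}\widehat Z_G(\beta,y)\le\int e^{-Nyx}\,d\mu_N(x)\le N\widehat Z_G(\beta,y).$$
The upper bound follows from the definition of $\Lambda(\xi,n)$ as a minimum. For the lower bound, keep for each $\xi$ only the integer $n$ nearest to $-f_\xi'(y)$. By (7) it is in the allowed range, and $f_\xi(y)+ny$ exceeds its minimum over $y$ by at most 1.

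By Proposition 5, the normalized log-Laplace transform of $\mu_N$ converges in probability to the differentiable function $\Phi_\beta$. Chernoff's bound and exponential tilting, as in the Gärtner–Ellis theorem, give
$$N^{-1}\ln\mu_N(I)\to\max_I\Sigma_\beta .$$
The energy (4) varies by at most 1 within a cell, and there are polynomially many cells. Proposition 8, with $\varepsilon$ arbitrarily small, transfers this estimate to the balanced clusters, which are the bulk clusters. ∎

*Proof of Theorem 2.* By Theorem 1, whp every bulk cluster has minimal weight at least $(x_2-\varepsilon)N$ and maximal weight at most $(x_3+\varepsilon)N$. Lemma 6 and Proposition 7(a) handle the other clusters. This proves the first assertion.

Proposition 7(b), applied to $\mathbf 0$, fills the interval $[0,x_1]$. For even $k$ its mirror image is filled by symmetry.

It remains to fill $[x_2,x_3]$. By Theorem 1, the minimal weights of clusters are $o(N)$-dense between the two zeros of $\Sigma_{+\infty}$. In a solution of minimal weight all isolated variables vanish, so its weight can be raised by any integer up to $e^{-d}N/2$. This fills every compact subinterval between those zeros. The same argument applies to maximal weights and the zeros of $\Sigma_{-\infty}$.

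These two open intervals contain $a_{+\infty}$ and $a_{-\infty}$ respectively. By Theorem 1, all but a vanishing fraction of the bulk clusters have both $W_{+\infty}=a_{+\infty}N+o(N)$ and $W_{-\infty}=a_{-\infty}N+o(N)$. Proposition 7(b), applied to one such cluster, fills the range in between. ∎

*Proof of Theorem 3.* We first show that $x_2$ is strictly increasing on $[\alpha_0,\alpha_c)$. Let $\alpha'<\alpha''$, and obtain the denser system by adding independent checks. The function $\Sigma_{+\infty}$ is $y_0$-Lipschitz. So at density $\alpha'$, whp at most $e^{(y_0+1)\varepsilon N}$ bulk clusters have minimal weight below $(x_2(\alpha')+\varepsilon)N$.

With probability at least $1/3$, a new check lies inside $V$ and is violated by every element of a given bulk cluster. If $\varepsilon$ is small compared with $\alpha''-\alpha'$, whp none of these clusters survives. Theorem 2 then gives $x_2(\alpha'')\ge x_2(\alpha')+\varepsilon$. In the same way $x_3$ is strictly decreasing.

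For $x$ as in the theorem, (15) gives $\Sigma_{\pm\infty}(x)>0$ at $\alpha=\alpha_0$. So the set defining $\alpha_c(x)$ is nonempty. If $\alpha<\alpha_c(x)$, Theorem 2 gives $x$-satisfiability at some larger density, and deleting checks preserves it.

Let $\alpha>\alpha_c(x)$. If $\alpha_c(x)=\alpha_c$, the formula is whp unsatisfiable. Otherwise choose $\alpha_c(x)<\alpha'<\alpha''<\min(\alpha,\alpha_c)$. Then $x\notin(x_2(\alpha'),x_3(\alpha'))$, so by strict monotonicity $x\notin[x_2(\alpha''),x_3(\alpha'')]$. Also $x_1<x<1-x_1$. By Theorem 2 the formula is whp not $x$-satisfiable at density $\alpha''$, and hence not at $\alpha$. ∎

*Proof of Theorem 4.* Every cluster has size
$$|\mathbf c|=2^{(N-N_c)-(M-M_c)}=e^{N[(1-\alpha)\ln2-\Sigma(\alpha)]+o(N)}.$$
The sum of $e^{-\beta|\mathbf x|}$ over the solutions in bulk clusters is $|\mathbf c|\sum_{\rm bulk}e^{-\beta W_\beta(\mathbf c)}$. By Theorem 1, the last sum has exponential rate
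$$\max\{\Sigma_\beta(u)-\beta u:\ \Sigma_\beta(u)\ge0\}.\tag{16}$$

At $u=-\Phi_\beta'(y)$, the function $\Sigma_\beta$ has slope $y$ and value $\Phi_\beta(y)-y\Phi_\beta'(y)$. This last expression is positive at $y=0$ and decreases strictly as $y$ moves away from $0$ on either side. It is negative at $\pm y_0$ by (8) and (9). Call its zeros $y_-<0<y_+$.

Then (16) equals $\Phi_\beta(\beta)$ if $y_-\le\beta\le y_+$. Otherwise it equals $\beta\Phi_\beta(y_\pm)/y_\pm$, where the sign is that of $\beta$. On the other hand,
$$\partial_m\frac{\Phi_\beta(m\beta)}m=-\frac{\Phi_\beta(y)-y\Phi_\beta'(y)}{m^2}\bigg|_{y=m\beta}.$$
So (16) is the minimum in the definition of $\mathcal F$. The minimizer is unique and satisfies $|m\beta|<y_0$.

Thus $\mathcal F$ is the limiting log-Laplace transform of the weights in bulk clusters. It is differentiable, by the last assertion of Proposition 5 and the uniqueness of the minimizer. By Theorem 2, its slope tends to $-x_2$ as $\beta\to+\infty$ and to $-x_3$ as $\beta\to-\infty$. The Gärtner–Ellis theorem now gives the claim for every $x\in(x_2,x_3)$. ∎

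## VIII. Conclusion and discussion

For large $k$ and $\alpha_0\le\alpha<\alpha_c$, distance survey propagation gives the exact inter-cluster distances of random $k$-XORSAT. It also gives the $x$-satisfiability threshold, outside two intervals of length $O(\ln k/k)$ at the ends of $[0,1]$.

Theorem 4 shows where replica symmetry breaking enters. Clusters all have the same size, but they contribute unequally to a given distance. When $\beta$ leaves $[y_-,y_+]$, the minimum defining $\mathcal F$ moves to a Parisi parameter $m<1$, and the sum is carried by clusters of zero complexity. This always happens for $|\beta|\ge y_0$, so it governs the enumerator near $x_2$ and $x_3$.

The proof does not cover small $k$, including the case $k=3$ studied numerically in [1], nor the window $\alpha_d<\alpha<\alpha_0$. Our expansion needs each check to be nearly unbiased at the relevant weights, and this fails near $\alpha_d$. Whether the 1RSB formula stays exact there is open.

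For $k$-SAT, which motivated the notion of $x$-satisfiability, a further step is missing. In Lemma 12, linearity turns a gap in the weights into a gap in the distances between all pairs of clusters. A substitute for this would be needed.
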